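# Resampling Responses or Residuals: the Coverage of Bootstrap Confidence Bands for the Quantile Smoother

Claude

*Autonomous unpublished manuscript*

**Abstract**

Härdle, Ritov and Song (2009) calibrate uniform confidence bands for the local constant quantile smoother by resampling from a local empirical distribution function (edf). Their theory builds this edf from neighbouring responses, their algorithm from neighbouring residuals. We ask whether the difference matters. We assume one regressor, a four times continuously differentiable model, a bandwidth of order $n^{-1/5}$, an accurate smooth pilot curve, and known or accurately estimated standard errors. If responses are resampled and the slope of the quantile curve does not vanish, the band overcovers by exact order $n^{-2/15}(\log n)^{1/3}$. The constant is explicit and involves the maximum of Brownian motion minus a parabola. If uncentred residuals are resampled, the coverage tends to one at every nominal level. If pilot residuals are locally recentred and resampled, the coverage error is at most $n^{-1/5+o(1)}$.

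*Keywords:* Bootstrap, Quantile Regression, Confidence Bands, Coverage Error, Cube Root Asymptotics, Rice Formula

*JEL classification:* C14; C15; C21

## 1 Introduction

A uniform confidence band needs a critical value for the maximal deviation of a curve estimate. For quantile smoothers Härdle and Song (2010) took it from a Gumbel limit. Such limits are approached only logarithmically fast (Hall, 1991). Härdle, Ritov and Song (2009), henceforth HRS, therefore proposed a bootstrap around an oversmoothed pilot curve, in the manner of Härdle and Marron (1991); see also Song et al. (2012).

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with design density $f_X$, conditional cdf $F(y|x)$ and $p$-quantile curve $l(x)$, where $0<p<1$. Let $\omega_j(x)$ be weights proportional to $K\{(X_j-x)/h\}$ that sum to one. The quantile smoother is
$$l_h(x)=\inf\Big\{y:\sum_j\omega_j(x)\mathbf 1(Y_j\le y)\ge p\Big\}.$$
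A bootstrap response at $X_i$ is a pilot value $l_g(X_i)$ plus a draw from a local edf $\hat F(\cdot|X_i)$. We consider edfs with mass $\omega_j(X_i)$ at
$$\text{(I) } Y_j-l_h(X_i),\qquad \text{(II) } Y_j-l_h(X_j),\qquad \text{(III) } Y_j-l_g(X_j)-\hat q_i,\tag{1}$$
where $\hat q_i$ makes the $p$-quantile of the third edf zero. HRS use scheme I in their theory and scheme II in their algorithm and simulations. The two differ in one subscript. How well does each band cover?

HRS bound the distance between coupled error curves by $\mathcal O_p(n^{-2/5})$ and present this rate as the accuracy of the bootstrap. The bound is on the scale of the response, where it is as large as a standard error, so it leaves our question open. Under assumptions (A1)–(A4) below (a smooth model, $h\asymp n^{-1/5}$ and an accurate smooth pilot), we prove that the schemes behave quite differently.

- Scheme I overcovers by exact order $n^{-2/15}(\log n)^{1/3}$ if $l'$ does not vanish. Up to the logarithm, this is the cube root of the announced rate.
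- Scheme II is inconsistent: its coverage tends to one.
- Scheme III has coverage error at most $n^{-1/5+o(1)}$.

The cube root arises as follows. Whether $l_h(x)$ exceeds $l(x)$ is decided by a weighted count of the responses below $l(x)$. As $x$ moves, this level sweeps across the responses and adds a small Brownian component to an otherwise smooth error process. That component lifts every peak. Scheme I reproduces each response at almost its original height, so the irregular spacing of the original sample supplies a second Brownian component, and the peaks are lifted too far. Scheme III spreads the copies of a residual along the curve, which smooths the second component away.

Polynomial accuracy of bootstrap bands is known for linear smoothers; see Hall (1993), Neumann and Polzehl (1998) and Chernozhukov et al. (2014). For quantile curves, Chao et al. (2017), Belloni et al. (2019) and Cattaneo et al. (2024) justify bands through linearisation and Gaussian approximation. In our setting the terms neglected by linearisation amount to about $n^{-1/10}$ standard errors, and bounding them uniformly cannot separate schemes I and III. We know of no published result giving the leading coverage error of these bootstrap bands.

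Several ingredients have earlier sources. Brownian corrections to a smooth maximum go back to Daniels (1974), Barbour (1975) and Daniels and Skyrme (1985). An extra Brownian motion inherited from the sample also explains the failure of the bootstrap for the cube root estimators of Kim and Pollard (1990); see Abrevaya and Huang (2005) and Sen et al. (2010). Here it averages over many windows into a non-random second order term. Our description of a global maximum through the Rice formula follows Taylor et al. (2005) and Azaïs and Wschebor (2009).

Section 2 expands the distribution that the bootstrap has to imitate. Section 3 contains the results for the three schemes, and Section 4 evaluates the constants in an example. Proofs are in Section 5. We do not treat the partial linear extension of HRS.

## 2 The maximal deviation of the quantile smoother

Let $J$ and $J'$ be compact subintervals of $(0,1)$ of positive length, with $J$ in the interior of $J'$. We assume:

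(A1). $f_X$ is positive and four times continuously differentiable on its support $[0,1]$. The curve $l$ and every $F(\cdot|x)$ are continuous. Near the graph of $l$, $F(y|x)$ is four times continuously differentiable in $(x,y)$ and has a positive density $f(y|x)$.

(A2). $K$ is a continuously differentiable symmetric density on $\mathbb R$ that vanishes outside $[-1,1]$, and $K'$ is the integral of a function of bounded variation.

(A3). $h\asymp n^{-1/5}$.

The quartic kernel used by HRS satisfies (A2). Write $\|\cdot\|$ for the $L_2$ norm, $f_0(x)=f\{l(x)|x\}$ and $d_K=\int u^2K(u)du$. The asymptotic standard error of $l_h$ is $w$ and its asymptotic bias is $h^2B$, where
$$w(x)=\frac{\|K\|\sqrt{p(1-p)}}{f_0(x)\sqrt{nhf_X(x)}},\qquad B(x)=-\frac{d_K\,\partial_v^2\big[f_X(v)\{F(l(x)|v)-p\}\big]_{v=x}}{2f_X(x)f_0(x)}.$$
The standardised bias $b=h^2B/w$ is bounded in $C^2(J')$. The band $l_h\pm tw$ covers $l$ on $J$ exactly when
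$$T\overset{\rm def}{=}\sup_{x\in J}|l_h(x)-l(x)|/w(x)\le t.$$

Let $W$ be a two-sided Brownian motion and $I=J/h$. The Gaussian benchmark is
$$G(s)=\|K\|^{-1}\int K(s-v)\,dW(v),\qquad V(s)=G(s)+b(hs),\qquad \Psi(t)=P\big(\sup_I|V|\le t\big).$$
Fix $\alpha\in(0,1)$ and let $\Psi(t_\alpha)=1-\alpha$. We shall see that $t_\alpha=\sqrt{2\log(1/h)}+\mathcal O(1)$. Put
$$\Delta_n=(ht_\alpha)^{2/3}\asymp n^{-2/15}(\log n)^{1/3},\qquad c_\alpha=-(1-\alpha)\log(1-\alpha),$$
$$\lambda=\frac{\|K'\|^2}{\|K\|^2},\qquad \sigma^2(x)=\frac{f_0(x)|l'(x)|}{p(1-p)},\qquad \mu=\mathsf E\max_{u\in\mathbb R}\{W(u)-u^2/2\}=0.99619\ldots$$
The value of $\mu$ is taken from Janson et al. (2010). Let $\pi_n$ be the probability measure on $J$ with density proportional to $e^{-b^2/2}\cosh(t_\alpha b)$, and set
$$\kappa_n=\mu\lambda^{-1/3}\int_J\sigma^{4/3}\,d\pi_n.$$
This sequence is bounded. It is bounded away from zero if $l'$ has no zero in $J$.

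**THEOREM 2.1** *Under (A1)–(A3), uniformly for $y$ in bounded sets,*
$$P(T\le t_\alpha+y\Delta_n/t_\alpha)=1-\alpha+c_\alpha(y-\kappa_n)\Delta_n+o(\Delta_n).\tag{2}$$

To be accurate at this order, a bootstrap must therefore add $\kappa_n\Delta_n/t_\alpha$ to the Gaussian critical value.

## 3 Coverage of the bootstrap confidence bands

Like HRS, we need a pilot with accurate derivatives.

(A4). With probability $1-\mathcal O(n^{-1})$, the pilot $l_g$ is twice continuously differentiable on $J'$ and $\sup_{J'}(|l_g'-l'|+|l_g''-l''|)\le Ch$.

Such pilots exist under (A1)–(A3). For $g\asymp n^{-1/9}$, Taylor expansion and Bernstein's inequality show that the quantile smoother with bandwidth $g$ equals $l+g^2B+\mathcal O(n^{-4/9}\sqrt{\log n})$, uniformly near $J'$ and with the required probability. Convolve it with a smooth, symmetric, compactly supported density at bandwidth $g$. The first two derivatives then have error $\mathcal O(n^{-2/9}\sqrt{\log n})=o(h)$.

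Let $U_i^*$ be i.i.d. uniform variables independent of the data, and put
$$Y_i^*=l_g(X_i)+\hat F^{-1}(U_i^*|X_i),$$
with $\hat F$ from (1). Let $l_h^*$ be the smoother of this sample. Denote by $d_\alpha^*$ the $(1-\alpha)$ quantile, given the data, of $T^*=\sup_J|l_h^*-l_g|/w$. The bootstrap band is $l_h\pm d_\alpha^*w$.

**THEOREM 3.1** *Assume (A1)–(A4) and use scheme I. With $\gamma=\|K*K\|^2/\|K\|^2$,*
$$P(T\le d_\alpha^*)=1-\alpha+\{(1+\gamma)^{2/3}-1\}\,c_\alpha\kappa_n\Delta_n+o(\Delta_n).\tag{3}$$
*If $l'$ has no zero in $J$, the coverage error is thus eventually positive and of exact order $n^{-2/15}(\log n)^{1/3}$.*

This bootstrap does detect the correction in Theorem 2.1, but multiplies it by $(1+\gamma)^{2/3}$. The factor depends only on the kernel. A better pilot cannot help, since (3) holds even for $l_g=l$.

**THEOREM 3.2** *Assume (A1)–(A4) and use scheme II. With $\tau^2=\|K*K-K*K*K\|^2/\|K\|^2>0$,*
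$$d_\alpha^*/t_\alpha\overset{p}{\to}\sqrt{1+\tau^2}\qquad\text{and}\qquad P(T\le d_\alpha^*)\to1 .$$

The proof identifies two defects. The local quantile of the residuals fluctuates on the scale of the standard error. The residuals also contain the negative of the bias, which cancels the bias that the pilot was meant to reproduce.

**THEOREM 3.3** *Assume (A1)–(A4) and use scheme III. Then, for every $\delta>0$,*
$$P(T\le d_\alpha^*)=1-\alpha+\mathcal O(n^{-1/5+\delta}).$$

Scheme III needs no smoothing of the error distribution and no further bandwidth. We do not claim that the exponent $1/5$ is sharp.

All four theorems remain valid if $w$ is replaced in $T$ and $T^*$ by an estimate with $\sup_J|\hat w/w-1|\le Ch$ with probability $1-\mathcal O(n^{-1})$. This changes both statistics by $\mathcal O(h\sqrt{\log n})$, which the remainders in Lemma 5.2 absorb.

## 4 A numerical illustration

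For the quartic kernel, $\lambda=3$, $\gamma\approx0.723$ and $(1+\gamma)^{2/3}\approx1.437$. Scheme I therefore overcovers by about 44% of the amount by which the Gaussian critical value undercovers.

Take a uniform design, $Y=2X+\varepsilon$ with an independent standard normal $\varepsilon$, $p=1/2$, $h=0.05$ and $J=[0.05,0.95]$. Then $b=0$ and $\kappa_n\approx1.50$. For $\alpha=0.05$, Lemma 5.3 gives $t_\alpha\approx3.25$. The leading error terms are about $-2.2$ percentage points for the Gaussian critical value and $+0.9$ for scheme I. These figures are evaluations of (2) and (3), not simulation results.

For the same kernel $\tau^2\approx0.02$. The limit in Theorem 3.2 may thus be hard to see at moderate sample sizes, where the lost bias term can matter more.

## 5 Appendix

Put $N=nh\asymp h^{-4}$, $L=\log n$ and $\eta=h^{1/2}L$. Throughout, $x=hs$. Following HRS, $S_n$ denotes any non-random sequence that is $\mathcal O(n^\delta)$ for all $\delta>0$. We write $\xi^\circ=\xi-\mathsf E\xi$, and "whp" means outside an event of probability $\mathcal O(n^{-3})$.

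By Bernstein's inequality, whp every interval of probability $\pi$ contains $n\pi+\mathcal O(\sqrt{n\pi L}+L)$ design points. We condition on such a design, and all bounds are uniform over these designs. Define
$$k_i(x)=\frac{K\{(X_i-x)/h\}}{\|K\|\sqrt{Np(1-p)f_X(x)}},\qquad p_i(x)=F\{l(x)|X_i\}.$$
Summation by parts and Taylor expansion give, uniformly on $J'$,
$$\sum_ik_i=\frac{1+\mathcal O(h)}{f_0w},\qquad \sum_ik_i\cdot(X_i-x)=\mathcal O(1),\qquad \sum_ik_i\cdot(p-p_i)=b+\mathcal O(hS_n).\tag{4}$$

Let $U_i$ be i.i.d. uniform, and let $F_i,\bar F_i$ be non-random nondecreasing functions into $[0,1]$. Then whp, for all intervals $\mathcal I$ and all $y,\bar y$,
$$\Big|\sum_{X_i\in\mathcal I}[\mathbf 1\{U_i\le F_i(y)\}-\mathbf 1\{U_i\le\bar F_i(\bar y)\}]^\circ\Big|\le C\Big\{L\sum_{X_i\in\mathcal I}|F_i(y)-\bar F_i(\bar y)|\Big\}^{1/2}+CL.\tag{5}$$
Indeed, there are at most $n^2$ nonempty index sets. By monotonicity, polynomially many brackets of total width at most one cover the vectors $(F_i(y))_i$, and likewise for $\bar F_i$. Bernstein's inequality and a union bound give (5), also for polynomially many families at once.

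Summation by parts extends (5) to weights of bounded variation. In particular, with weights $k_i(hs)$ or their first two derivatives in $s$, thresholds that differ by at most $v$ give the bound $\mathcal O(\sqrt{vL}+h^2L)$.

**LEMMA 5.1** *On an enlarged probability space there are a copy of $G$ and a centred process $R$, independent of each other, such that whp, uniformly for $x\in J'$ and $|u|\le1$,*
$$\sum_ik_i(x)[p_i(x)-\mathbf 1\{U_i\le p_i(x)\}]=G(s)+R(s)+\mathcal O(hS_n),\tag{6}$$
$$\begin{gathered}R(s)=\mathcal O(\sqrt{hL}),\qquad R(s+u)-R(s)=Q_s(u)+\mathcal O(|u|\sqrt{hL}),\\ Q_s(u)=\mathcal O(\sqrt{h|u|L}+h^2L).\end{gathered}\tag{7}$$
*Here, with $c_i=k_i(x)$,*
$$Q_s(u)=-\sum_ic_i[\mathbf 1\{U_i\le p_i(x+hu)\}-\mathbf 1\{U_i\le p_i(x)\}]^\circ.\tag{8}$$

**Proof.** Let $p_-=p-C_0hp$ and $p_+=p+C_0h(1-p)$. Choose $C_0$ so that $p_i(x)\in(p_-,p_+)$ whenever $|X_i-x|\le2h$. With $\iota_i=\mathbf 1(p_-<U_i\le p_+)$, the left side of (6) equals
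$$\sum_ik_i(x)(1-\iota_i)\{p-\mathbf 1(U_i\le p)\}+R(s),$$
where
$$R(s)=\sum_ik_i(x)[p\iota_i-\mathbf 1\{p_-<U_i\le p_i(x)\}]^\circ .$$
As a function of $X_i$, $k_i(x+hu)-k_i(x)$ has variation $\mathcal O(|u|N^{-1/2})$. Hence (5) gives (7).

Condition on $\mathcal F=\sigma(\iota_i,\iota_iU_i:i\le n)$, which determines $R$. Call the points with $\iota_i=0$ retained. Their indicators $\mathbf 1(U_i\le p)$ are i.i.d. Bernoulli$(p)$. Order them by $X_i$. By Komlós et al. (1976), the partial sums of $\{p-\mathbf 1(U_i\le p)\}/\sqrt{p(1-p)}$ can be coupled whp within $\mathcal O(L)$ to those of i.i.d. standard normal variables $Z_i$. The resulting error in the first sum is $\mathcal O(h^2L)$.

Whp, each cell $[jh,(j+1)h)\subset[0,1]$ loses $\mathcal O(Nh)$ points and retains $n_j=Nf_X(jh)\{1+\mathcal O(h)\}$. Divide $[j,j+1)$ into $n_j$ equal intervals $\mathcal I_i$ and assign them in order to the retained points. Then $\mathcal I_i$ lies within $\mathcal O(h)$ of $X_i/h$. Using independent Brownian bridges, construct $W$ with increment $Z_i/\sqrt{n_j}$ over $\mathcal I_i$.

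The Gaussian sum now differs from $G(s)$ by a Wiener integral of variance $\mathcal O(h^2)$. A union bound on a grid of mesh $n^{-2}$ proves (6), since whp both processes have Lipschitz constant at most $n$. On the exceptional event in $\mathcal F$, take an independent $W$. The conditional law of $W$ given $\mathcal F$ is then always Wiener measure, so $G$ and $R$ are independent. $\square$

Apply the lemma to $U_i=F(Y_i|X_i)$. Apply it independently to the $U_i^*$, and call the resulting processes $G^*$, $V^*$ and $R^*$. Put $\varepsilon_j=Y_j-l(X_j)$ and $F_\varepsilon(e|x)=F\{l(x)+e|x\}$. Define
$$\hat H_i(e)=\begin{cases}\sum_j\omega_j(X_i)\mathbf 1\{Y_j\le l(X_i)+e\}&\text{in scheme I,}\\ \sum_j\omega_j(X_i)\mathbf 1(\varepsilon_j\le e)&\text{in schemes II and III,}\end{cases}$$
and let $H_i=\mathsf E\hat H_i$ and $\nu_i=\hat H_i-H_i$.

**LEMMA 5.2** *Whp, $(l_h-l)/w=V+R+\mathcal O(hS_n)$ uniformly on $J'$. For data outside an event of probability $\mathcal O(n^{-1})$, the following hold whp under the bootstrap law, uniformly on $J$. In schemes I and III,*
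$$\begin{gathered}(l_h^*-l_g)/w=V^*+R^*+D+\mathcal O(hS_n),\\ D(s)=-\sum_ik_i(x)[\nu_i\{l(x)-l(X_i)\}-\nu_i(0)].\end{gathered}\tag{9}$$
*In scheme II,*
$$(l_h^*-l_g)/w=G^*+(K-K*K)*G+\mathcal O(h^{1/2}S_n).\tag{10}$$

The probability $\mathcal O(n^{-1})$, here and below, is unconditional and accounts for (A4). Note that $D$ does not involve the pilot.

**Proof.** Let $E_i(e)=\hat F(e|X_i)-F_\varepsilon(e|X_i)$. We show below that $E_i(e)=\mathcal O(h^2S_n)$ for $|e|\le Ch$. Put $\beta=l_g'-l'=\mathcal O(h)$. For $|y|\le L$ and $|X_i-x|\le h$, (A4) gives
$$e_i\overset{\rm def}{=}l_g(x)+yw(x)-l_g(X_i)=l(x)-l(X_i)+yw(x)+\beta(x)(x-X_i)+\mathcal O(h^3).$$
Consequently
$$\hat F(e_i|X_i)=p_i(x)+f_0(x)\{yw(x)+\beta(x)(x-X_i)\}+E_i(e_i)+\mathcal O(h^3S_n).$$
These thresholds are within $\mathcal O(h^2S_n)$ of $p_i(x)$. By (4), (6) and (5), the last applied given the data,
$$\sum_ik_i(x)[p-\mathbf 1\{Y_i^*\le l_g(x)+yw(x)\}]=V^*(s)+R^*(s)-y-\sum_ik_i(x)E_i(e_i)+\mathcal O(hS_n).\tag{11}$$
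The left side is monotone in $y$ and changes sign at $(l_h^*-l_g)/w$. Also $V^*+R^*=\mathcal O(\sqrt L)$ whp. The same argument with $l_g=l$ and $E_i=0$ proves the assertion about $l_h$. It remains to evaluate $E_i$.

By (4) and (5), for $|e|,|e'|\le Ch$,
$$\begin{gathered}H_i(0)=p+\mathcal O(h^2),\qquad H_i'(e)=F_\varepsilon'(e|X_i)+\mathcal O(h^2),\\ \nu_i(e)=\mathcal O(h^2\sqrt L),\qquad \nu_i(e)-\nu_i(e')=\mathcal O(h^2\sqrt{L|e-e'|}+h^4L).\end{gathered}\tag{12}$$

*Schemes I and III.* In scheme I, $\hat F(\cdot|X_i)$ is $\hat H_i$ recentred at its $p$-quantile. In scheme III it is the recentred edf of
$$Y_j-l_g(X_j)+(l_g-l)(X_i)=\varepsilon_j-\beta(X_i)(X_j-X_i)+\mathcal O(h^3).$$
Before recentring, this edf equals $\hat H_i+\mathcal O(h^3S_n)$ on $|e|\le Ch$. To see this, round $\beta(X_i)$ to a point $\beta_0$ of a grid of mesh $1/n$, and bracket the indicators by $\mathbf 1\{\varepsilon_j\le e+\beta_0(X_j-X_i)\pm Ch^3\}$. Then (5) bounds the centred difference. The difference of the means is $\mathcal O(h^3)$, because $\sum_j\omega_j(X_i)(X_j-X_i)=\mathcal O(h^2)$.

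In both schemes, (12) shows that the recentring constant $q$ is $\mathcal O(h^2S_n)$ and that $\hat H_i(q)=p+\mathcal O(h^3S_n)$. Thus, by (12) again,
$$\hat F(e|X_i)-p=\hat H_i(q+e)-\hat H_i(q)+\mathcal O(h^3S_n)=\hat H_i(e)-\hat H_i(0)+\mathcal O(h^3S_n).$$
Hence $E_i(e)=\nu_i(e)-\nu_i(0)+\mathcal O(h^3S_n)$. Replacing $e_i$ by $l(x)-l(X_i)$ costs another $\mathcal O(h^3S_n)$. Since $\sum_ik_i\asymp h^{-2}$, (11) gives (9).

*Scheme II.* Now
$$\hat F(e|X_i)=\sum_j\omega_j(X_i)\mathbf 1\{\varepsilon_j\le e+(l_h-l)(X_j)\}.$$
We know that $l_h-l=wV+\mathcal O(h^{5/2}S_n)$, and whp $|V|+|V'|=\mathcal O(\sqrt L)$. Divide the window into $\mathcal O(h^{-1/2})$ blocks of length $h^{3/2}$. On each block, $l_h-l$ lies between two constants of size $\mathcal O(h^2S_n)$ that differ by $\mathcal O(h^{5/2}S_n)$.

By (5), shifting $e$ by such a constant changes the centred weighted sum over a block by $\mathcal O(h^{13/4}S_n)$. Sum over the blocks, and use (12) together with $H_i(0)=p$. This gives
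$$E_i(e)=\nu_i(0)+f_0(X_i)\sum_j\omega_j(X_i)(l_h-l)(X_j)+\mathcal O(h^{5/2}S_n).$$
By (4)–(7), the right side is $-(f_0w)(X_i)\,(G-K*V)(X_i/h)+\mathcal O(h^{5/2}S_n)$. Therefore
$$-\sum_ik_i(x)E_i(e_i)=\{(K-K*K)*G\}(s)-b(x)+\mathcal O(h^{1/2}S_n),$$
and (11) gives (10). $\square$

We turn to the Gaussian process. By (A2), $V$ has $C^2$ paths. Its correlation function $\rho=K*K/\|K\|^2$ is nonnegative and $C^4$, and it vanishes outside $[-2,2]$. It satisfies $\rho''(0)=-\lambda$ and $1-\rho(u)\asymp u^2\wedge1$. For $t>\sup_J|b|+1$ put
$$\Lambda(t)=\frac{\sqrt\lambda}{2\pi}\sum_\pm\int_Ie^{-\{t\mp b(hs)\}^2/2}ds.$$
Call levels $t$ *central* if $\Lambda(t)$ stays in a fixed compact subset of $(0,\infty)$. Such levels equal $\sqrt{2\log(1/h)}+\mathcal O(1)$.

The maximiser of $|V|$ on $I$ is a.s. unique (Kim and Pollard, 1990, Lemma 2.6). Let $\phi_\pm(s,z)$ be the joint density of its location and of the maximum, on the event that it is interior and that $V$ has sign $\pm$ there.

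**LEMMA 5.3** *Uniformly in $s\in I$ and central $t$, we have $\Psi(t)=e^{-\Lambda(t)}+o(1)$ and*
$$\phi_\pm(s,t)=\frac{\sqrt\lambda}{2\pi}\,t\,e^{-\{t\mp b(hs)\}^2/2}\{\Psi(t)+o(1)\}\le hS_n.\tag{13}$$
*At these levels $\Psi$ has density $t\Lambda(t)\Psi(t)\{1+o(1)\}$.*

**Proof.** We treat the sign $+$; for the other sign replace $V$ by $-V$. The process
$$\tilde V_s(u)=V(s+u)-\rho(u)V(s)+\rho'(u)V'(s)/\lambda$$
is independent of $(V(s),V'(s))$, and $\tilde V_s(0)=\tilde V_s'(0)=0$. The variable $M_s=\sup_{|u|\le2}|\tilde V_s''(u)|$ has Gaussian tails, uniformly in $s$ and $n$. Define
$$\zeta_s=\sup_{u\ne0,\ s+u\in I}\max\Big\{\frac{\tilde V_s(u)}{1-\rho(u)},\ \frac{-\tilde V_s(u)}{1+\rho(u)}\Big\}\ge0 .$$
Given $V(s)=z>0$ and $V'(s)=0$, the path is $z\rho+\tilde V_s$. So $s$ maximises $|V|$ exactly when $\zeta_s\le z$.

We use the weighted Rice formula (Azaïs and Wschebor, 2009, Theorem 6.4):
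$$\mathsf E\sum_{s\in I:V'(s)=0}\Phi(s,V)=\int_I\mathsf E\big[|V''(s)|\Phi(s,V)\,\big|\,V'(s)=0\big]\,p_{V'(s)}(0)\,ds .$$
It holds for bounded continuous $\Phi$. Since both sides define finite measures, it extends to bounded measurable $\Phi$. With $q_+(s,z)$ the density of $(V(s),V'(s))$ at $(z,0)$, it yields
$$\phi_+(s,z)=q_+(s,z)\,\mathsf E[\{\lambda z-\tilde V_s''(0)\}\mathbf 1(\zeta_s\le z)].\tag{14}$$

Both $\zeta_s$ and $\sup_I|V|$ are the maximum of a tight variable and the supremum of $|V|$ over $I\setminus(s-2,s+2)$. Hence $P(\zeta_s\le z)=\Psi(z)+o(1)$, uniformly in $s$ and in all $z$ above a central level. This proves (13) for all such $z$.

The endpoints of $I$ contribute probability and density $\mathcal O(hS_n)$ at these levels. As $\Lambda'(z)\sim-z\Lambda(z)$, we get
$$1-\Psi(z)=\int_z^\infty(-\Lambda')\Psi+o(1).$$
Gronwall's inequality in the variable $\Lambda$ gives $\Psi=e^{-\Lambda}+o(1)$. Integrating (13) over $s$ gives the density. $\square$

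Call a non-random function $r$ on $I$ *admissible* if $|r|\le\eta$ and $|r(s)-r(s')|\le\eta|s-s'|^{1/2}+\eta^2$. Define
$$\Psi(t;r)=P\big(\sup_I|V+r|\le t\big),\qquad \mathcal M_Ar(s)=\sup_{|u|\le1,\ s+u\in I}\{r(s+u)-Au^2/2\},$$
$$\mathcal L_A(r)=\sum_\pm\int_I\phi_\pm(s,t)\,\mathcal M_A(\pm r)(s)\,ds .$$
The next lemma separates the effects of rough and smooth perturbations.

**LEMMA 5.4** *The following hold uniformly in central $t$ and admissible $r$.*

*(a) $\Psi(\cdot\,;r)$ has Lipschitz constant $\mathcal O(t)$ on $[t-1/t,\infty)$.*

*(b) For fixed $\delta\in(0,1)$,*
$$\mathcal L_{(1+\delta)\lambda t}(r)-o(h^{2/3})\le\Psi(t)-\Psi(t;r)\le\mathcal L_{(1-\delta)\lambda t}(r)+o(h^{2/3}).$$

*(c) Uniformly in $m\in C^2(I)$ with $|m|,|m'|,|m''|\le\eta$,*
$$\Psi(t;r+m)=\Psi(t;r)-\int_I(\phi_+-\phi_-)(s,t)\,m(s)\,ds+\mathcal O(hS_n).$$

**Proof.** A convex functional of a Gaussian process has a log-concave cdf (Borell, 1974). If such a cdf is at least $c>0$ at $t-2/t$, it has Lipschitz constant $t\log(1/c)$ on $[t-1/t,\infty)$. By Lemma 5.3 this applies to $\sup|V+r|$, which proves (a). It also applies to $\zeta_s$. So $\chi=t-\zeta_s\le t$ has density $\mathcal O(t)$ on $(-\infty,1/t]$, and
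$$\begin{gathered}P(|\chi|\le C\eta)\le\eta S_n,\qquad \mathsf E[\chi^{-2/3}+\chi^{-1};\chi>\eta]\le S_n,\\ \mathsf E[\chi^{-4/3};\chi>\eta]\le\eta^{-1/3}S_n.\end{gathered}\tag{15}$$

Set
$$\Gamma_s=\sup_{s+u\in I}[r(s+u)-t\{1-\rho(u)\}+\tilde V_s(u)].$$
We claim that, for a large constant $C_1$ and every $m$ as in (c),
$$\Psi(t;m)-\Psi(t;m+r)=\sum_\pm\int_Iq_\pm(s,t)\,\mathsf E[\{\lambda t-\tilde V_s''(0)\}\Gamma_s;\chi>C_1\eta]\,ds+\mathcal O(hS_n).\tag{16}$$
The term with sign $-$ is formed from $-V$ and $-r$. The main term on the right does not depend on $m$.

To prove (16), apply the Rice formula to $V+m$. The two events on the left can differ only if $z=\sup|V+m|$ lies in $[t-\eta,t+\eta]$. Endpoint maxima contribute $\mathcal O(hS_n)$. At an interior positive maximum $s$, the path is $z\rho+\tilde V_s+\tilde m_s$, where $\tilde m_s$ is defined like $\tilde V_s$ and $|\tilde m_s(u)|\le C\eta(u^2\wedge1)$. The contribution of such maxima is
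$$\int_I\int_{t-\eta}^{t+\eta}q^m(s,z)\,\mathsf E\big[\{\lambda z-(\tilde V_s+\tilde m_s)''(0)\}\mathbf 1(\zeta^m_s\le z)\{\mathbf 1(z\le t)-\mathbf 1(z+\Gamma(z)\le t)\}\big]dz\,ds,$$
where $q^m$ and $\zeta_s^m$ are the analogues of $q_+$ and $\zeta_s$, and
$$\Gamma(z)=\sup|z\rho+\tilde V_s+\tilde m_s+r(s+\cdot)|-z.$$

We have $q^m(s,z)=q_+(s,t)\{1+\mathcal O(t\eta)\}$, $|\zeta_s^m-\zeta_s|\le C\eta$ and $\int_Iq_+(s,t)ds=\mathcal O(1)$. The event $M_s>L$ contributes negligibly, so the curvature factor may be bounded by $S_n$ in error terms. The event $\chi<-C_1\eta$ contributes nothing. By (15), the event $|\chi|\le C_1\eta$ contributes $\mathcal O(\eta^2S_n)$.

Suppose $\chi>C_1\eta$. Then $\zeta_s^m\le z$. The negative of the perturbed path is at most $\zeta_s+C\eta<z-\eta$, so the absolute value in $\Gamma(z)$ can be dropped. The functions maximised in $\Gamma(z)$ and $\Gamma_s$ then differ by at most $C\eta(u^2\wedge1)$. Moreover,
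$$t\{1-\rho(u)\}-\tilde V_s(u)\ge\chi\{1-\rho(u)\}\ge c\chi(u^2\wedge1).\tag{17}$$
By admissibility, both suprema may be restricted to $|u|\le C(\eta/\chi)^{2/3}$. Hence
$$|\Gamma(z)-\Gamma_s|\le C\eta(\eta/\chi)^{4/3}.$$
Since $|\Gamma_s|\le\eta$, the integral over $z$ of the difference of indicators equals $\Gamma_s$ up to this error. By (15), the error has expectation $\mathcal O(\eta^2S_n)$. Replacing the density and the curvature factor by their values at $z=t$, $m=0$ costs the same order. This proves (16).

We also note that, by (14) and (15),
$$q_+(s,t)\,\mathsf E[\lambda t-\tilde V_s''(0);\chi>C_1\eta]=\phi_+(s,t)+\mathcal O\{q_+(s,t)\eta S_n\}.\tag{18}$$

For (b), take $m=0$ and a sufficiently small $\delta'>0$. On $\{M_s\le\delta't,\ \chi>C_1\eta\}$, the left side of (17) is at least $ctu^2$ for $|u|\le1$. So only $u=o(1)$ matters, and Taylor expansion gives
$$\mathcal M_{(1+\delta)\lambda t}r(s)\le\Gamma_s\le\mathcal M_{(1-\delta)\lambda t}r(s).$$
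The event $M_s>\delta't$ has probability $\mathcal O(h^{c'})$ for some $c'>0$. Whenever $\chi>C_1\eta$, admissibility and (17) place all three quantities in
$$[r(s),\ r(s)+C\eta^{4/3}(1+\chi^{-1/3})].$$
By the Cauchy–Schwarz inequality and (15), that event therefore causes an error $\mathcal O(h^{2/3+c'/2}S_n)$. Now (16) and (18) give (b).

For (c), compare (16) with its version for $m=0$:
$$\Psi(t;r)-\Psi(t;r+m)=\Psi(t)-\Psi(t;m)+\mathcal O(hS_n).$$
Evaluate the right side by (16), with the admissible function $m$ in the role of $r$. (Its Hölder constant is at most $2\eta$, which only changes constants.) By (17),
$$0\le\Gamma_s-m(s)\le\sup_u(\eta|u|-c\chi u^2)\le C\eta^2/\chi.$$
Then (15) and (18) finish the proof. $\square$

In scheme I,
$$\nu_i\{l(x)-l(X_i)\}=\sum_j\omega_j(X_i)\,\mathbf 1\{Y_j\le l(x)\}^\circ,$$
and the threshold does not depend on $i$. Together with (12), this shows that $D$ satisfies (7) and (8) with the weights
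$$c_j=\sum_ik_i(x)\omega_j(X_i)=\frac{(K*K)\{(X_j-x)/h\}+\mathcal O(h)}{\|K\|\sqrt{Np(1-p)f_X(x)}},\tag{19}$$
which vanish for $|X_j-x|>2h$. In particular, $R$ and $R^*+D$ are admissible whp.

**LEMMA 5.5** *Let $(\bar R,\theta)$ be $(R,1)$, or $(R^*+D,1+\gamma)$ with $D$ from scheme I. Uniformly for $A\asymp\sqrt L$ and $[s-1,s+1]\subset I$,*
$$\mathsf E\,\mathcal M_A(\pm\bar R)(s)=(h^2/A)^{1/3}\big[\mu\{\theta\sigma^2(hs)\}^{2/3}+o(1)\big].$$

**Proof.** We have $\mathsf E\bar R(s)=0$. Exceptional events are negligible because $|\bar R|\le C\sqrt N$. For any $\delta>0$, the remainder in the increment formula (7) is at most $\delta Au^2/2+\mathcal O(hS_n)$. It is thus enough to treat
$$\mathsf E\sup_{|u|\le1}\{\pm Q(u)-Au^2/2\},$$
where $Q$ is a sum of the form (8) over $n$ or $2n$ independent variables. By (19), its weights satisfy $\max|c_i|=\mathcal O(h^2)$ and $p(1-p)\sum c_i^2\to\theta$.

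Put $a=(h/A^2)^{1/3}$, so that $\sqrt{ha}=Aa^2=(h^2/A)^{1/3}$. Let $\tilde Q(v)=Q(av)/\sqrt{ha}$ for $|v|\le1/a$. Passing to subsequences, assume $x\to x_0$.

The summands of $\tilde Q$ tend to zero uniformly. Since $l(x+hav)-l(x)=ha\{l'(x_0)v+o(1)\}$, the covariances of $\tilde Q$ converge to those of $\sqrt\theta\,\sigma(x_0)W$. On a $v$-interval of length $\delta^2$, the expected squared oscillations of the summands add up to $\mathcal O(\delta^2)$. The bracketing central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.11.9) therefore gives weak convergence on compact sets.

Symmetrise, order the observations by their responses, and apply Doob's inequality. This gives
$$\mathsf E\sup_{|v|\le k}\tilde Q(v)^2\le\frac C{ha}\sum_ic_i^2\,P\{|Y_i-l(x)|\le Chak\}\le Ck.$$
Summing Chebyshev's inequality over dyadic shells yields, for $k,y\ge1$,
$$P\Big[\sup_{|v|>k}\{|\tilde Q(v)|-v^2/2\}\ge0\Big]\le Ck^{-3},\qquad P\Big[\sup_v\{|\tilde Q(v)|-v^2/2\}>y\Big]\le Cy^{-3/2}.$$
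So the rescaled supremum converges in law and is uniformly integrable. By Brownian scaling, its limit has mean $\mu\{\theta\sigma^2(x_0)\}^{2/3}$. $\square$

**Proof of Theorem 2.1.** Let $t=t_\alpha+y\Delta_n/t_\alpha$. By Lemma 5.3,
$$\Psi(t)=1-\alpha+c_\alpha y\Delta_n+o(\Delta_n).$$
In the variable $x$, the measure $\sum_\pm\phi_\pm(s,t)ds$ equals $t_\alpha c_\alpha\{1+o(1)\}\pi_n(dx)$. The unit intervals at the ends of $I$ contribute $\mathcal O(hS_n)$ to $\mathsf E\mathcal L_A$. Thus Lemma 5.5 gives
$$\mathsf E\,\mathcal L_{(1\pm\delta)\lambda t}(\bar R)=(1\pm\delta)^{-1/3}\theta^{2/3}c_\alpha\kappa_n\Delta_n+o(\Delta_n).\tag{20}$$
Lemma 5.2, Lemma 5.4(a) and the independence of $V$ and $R$ show that, at every central level,
$$P(T\le t)=\mathsf E\Psi(t;R)+\mathcal O(hS_n).\tag{21}$$
Apply Lemma 5.4(b) and (20) with $\theta=1$, and let $\delta\to0$. $\square$

The bootstrap proofs use one averaging fact. Suppose that $|\xi(s)|\le\eta$ and that $\xi(s)$ depends only on the $Y_j$ with $|X_j/h-s|\le C$. Then, for each non-random central $t$, whp
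$$\int_I\phi_\pm(s,t)\,\xi(s)^\circ\,ds=\mathcal O(hS_n).\tag{22}$$
Indeed, by (13) each of the $\mathcal O(1/h)$ unit intervals contributes at most $\eta hS_n$. These contributions split into a bounded number of families of independent variables, and Hoeffding's inequality applies to each family.

**Proof of Theorem 3.1.** Let $P^*$ and $\mathsf E^*$ be conditional on the data. Take $t$ as in the previous proof, with $y$ bounded and non-random. As in (21), with probability $1-\mathcal O(n^{-1})$,
$$P^*(T^*\le t)=\mathsf E^*\Psi(t;R^*+D)+\mathcal O(hS_n).$$
Bound the right side by Lemma 5.4(b). Apply (22) to $\xi(s)=\mathsf E^*\mathcal M_A\{\pm(R^*+D)\}(s)$, with $\mathcal M_A$ truncated to $[-\eta,\eta]$. The truncation has no effect on admissible paths. We obtain, whp,
$$\mathsf E^*\mathcal L_A(R^*+D)=\mathsf E\mathcal L_A(R^*+D)+\mathcal O(hS_n).$$

Now use (20) with $\theta=1+\gamma$. For each $\delta>0$ and all large $n$, with probability $1-\mathcal O(n^{-1})$,
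$$\big|P^*(T^*\le t)-(1-\alpha)-c_\alpha\{y-(1+\gamma)^{2/3}\kappa_n\}\Delta_n\big|\le\delta\Delta_n.$$
With this probability, $d_\alpha^*$ therefore lies between the two non-random levels given by $y=(1+\gamma)^{2/3}\kappa_n\pm2\delta/c_\alpha$. Apply Theorem 2.1 at both levels and let $\delta\to0$. $\square$

**Proof of Theorem 3.2.** The process in (10) is stationary and Gaussian, with continuous paths, finite dependence range and variance $1+\tau^2$. We have $\tau^2>0$, because the Fourier transform of $K$ is continuous and cannot take only the values 0 and 1.

The absolute maximum of this process over $I$, divided by $\sqrt{2\log(1/h)}$, tends in probability to $\sqrt{1+\tau^2}$. The lower bound follows by selecting independent values, and the upper bound from Gaussian concentration on unit intervals. Hence $T^*/t_\alpha$ has this limit. By Markov's inequality, so does its conditional quantile $d_\alpha^*/t_\alpha$. Lemmas 5.2 and 5.3 give $T/t_\alpha\to1$ in probability, and the coverage statement follows. $\square$

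**Proof of Theorem 3.3.** We first show that in scheme III the process $D$ is smooth up to a negligible error. Put
$$\mathcal N(s,e)=\sum_jk_j(hs)[\mathbf 1(\varepsilon_j\le e)-\mathbf 1(\varepsilon_j\le0)]^\circ.$$
By (5), whp $\mathcal N$ and its first two derivatives in $s$ are $\mathcal O(\sqrt{hL})$ for $|e|\le Ch$. Changing $e$ by $\mathcal O(h^2)$ changes $\mathcal N$ by $\mathcal O(hS_n)$. From (4) and (9),
$$D(s)=-\sum_i\omega_i(x)\,\mathcal N\{X_i/h,\ l(x)-l(X_i)\}+\mathcal O(hS_n).$$

Let $j$ be an integer with $|s-j|\le1$, and write $X_i=x+hv_i$. Then $l(x)-l(X_i)=-hl'(hj)v_i+\mathcal O(h^2)$. Group the $v_i$ into cells of length $h$. Within a cell, the values of $\mathcal N$ in the sum vary by $\mathcal O(hS_n)$. The total weight of a cell is the integral of $K$ over it, up to $\mathcal O(h^2)$. Therefore
$$D(s)=m_j(s)+\mathcal O(hS_n),\qquad m_j(s)=-\int K(v)\,\mathcal N\{s+v,-hl'(hj)v\}\,dv.$$

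Glue the $m_j$ with a fixed smooth partition of unity. This gives a centred $C^2$ process $m$ such that whp $D=m+\mathcal O(hS_n)$ and $|m|,|m'|,|m''|\le\eta$. Its value at $s$ depends only on observations within $\mathcal O(h)$ of $x$.

Put $\bar\Psi(t)=\mathsf E\Psi(t;R)$. Use Lemma 5.2, Lemma 5.4(a) and (c), and (22) for $m$ truncated at $\pm\eta$. For each central $t$ depending only on the design, with probability $1-\mathcal O(n^{-1})$,
$$P^*(T^*\le t)=\bar\Psi(t)-\int_I(\phi_+-\phi_-)\,m\,ds+\mathcal O(hS_n)=\bar\Psi(t)+\mathcal O(hS_n).$$

Let $a_n=hS_n\ge h$ bound the last remainder. By Lemmas 5.3 and 5.4(a), there are central levels $t^\pm$, depending only on the design, with
$$\bar\Psi(t^\pm)=1-\alpha\pm2a_n+\mathcal O(n^{-3}).$$
Then $t^-\le d_\alpha^*\le t^+$ with probability $1-\mathcal O(n^{-1})$. By (21), $P(T\le t^\pm)=1-\alpha+\mathcal O(hS_n)$. Integrating over the design completes the proof. $\square$
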